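# Tuning Weight-localized Predictive Recursion with Exponentially Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-localized predictive recursion (PRx) fits a covariate-dependent mixture. It chooses one bandwidth per covariate by maximizing a likelihood score, the PRMLx, with no penalty. Counting parameters suggests that this must overfit once the number of covariates $p$ exceeds the sample size $n$. We prove that it does not. We assume bounded covariates with conditional variances bounded below, a well-specified mixture over a compact interval, a known regular kernel such as the Gaussian, and a weight exponent in $(1/2,1)$. If $\log p\le n^{1/2-\eta}$, the PRMLx estimates the time-averaged out-of-sample Kullback–Leibler loss to within a negative power of $n$, simultaneously for all bandwidths in $[0,e^n]^p$. Its maximizer therefore gives a consistent estimate whenever the truth is Hölder in a bounded number of covariates. The proof has two parts: the initial guess acts as a hidden sparsity constraint, and the recursion is Hölder stable under adversarial changes to its weights and data, uniformly in $n$. For bandwidths on a dyadic grid we obtain an oracle inequality with remainder of order $\log n\log(np)/n$. In contrast, the likelihood cross-validated kernel conditional density estimate is inconsistent in a pure-noise example once $p\ge Cn^2\log n$.

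## 1. Introduction

Predictive recursion (Newton, 2002) learns a mixing density in one pass, moving its current guess a little toward the posterior of each new observation. Its convergence was studied by Tokdar et al. (2009) and Martin and Tokdar (2009), and its use as a likelihood by Martin and Tokdar (2011). Lin and Tokdar (2026a) extend it to regression by damping each step with a Gaussian function of the covariates. Their algorithm, PRx, has one bandwidth per covariate. All the bandwidths are fitted by maximizing the product of the one-step predictive densities, called the PRMLx. Lin and Tokdar (2026b) and Liu et al. (2026) tune their recursions in the same way.

The method depends on this step, because with fixed bandwidths PRx converges to a smoothed version of the truth (Section 2). So far its support has been numerical. It is most in doubt when $p$ is large, which is where the low cost of PRx is most attractive.

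The closest earlier results concern other estimators. Hall et al. (2004) show that cross-validation smooths away irrelevant covariates, and Conn and Li (2019) show that it adapts to index structure. Neither treats $p\gg n$. Shen and Ghosal (2016) allow exponentially many covariates by using an explicit sparsity prior. Jordan et al. (2021) find sparsity without a penalty in kernel feature selection. Their mechanism is the sign of a gradient along noise coordinates that are independent of the signal, or nearly so.

We show that the unpenalized PRMLx tolerates $\log p\le n^{1/2-\eta}$ covariates, which may be dependent or discrete, under the assumptions of Section 5 (Theorem 1). The reason is that PRx does not normalize its weights. A target with no neighbors receives the initial guess, so localizing on more than about $\log n$ coordinates switches the estimator off (Lemma 1).

This alone is not enough. An optimizer can spread tiny bandwidths over many coordinates and so write the responses into the low-order digits of the weights. A nonlinear recursion might amplify those digits over $n$ steps. Theorem 2 shows that predictive recursion does not, and this is the main technical result. Section 4 isolates the role of the initial guess by comparing two simple estimators, one with it and one without. All proofs are in the Supplement.

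## 2. The Weight-localized Predictive Recursion Algorithm

Let $\phi(y|\theta)$ be a density with respect to $\nu$, and write $m_g(y)=\int\phi(y|\theta)g(\theta)\mu(d\theta)$. Fix an initial mixing density $f_0$ and put $m_0=m_{f_0}$. For bandwidths $b\in[0,\infty)^p$ define

$$k_b(x,x')=\exp\Big\{-\sum_{j=1}^p b_j\big(x^{(j)}-x'^{(j)}\big)^2\Big\}.$$

At a target $x$, set $\beta_i=k_b(x,x_i)$, $S_i=\beta_1+\dots+\beta_i$ and $v_i=\beta_i(1+S_i)^{-\gamma}$. The recursion is

$$f_i(\theta|x)=f_{i-1}(\theta|x)\Big\{1-v_i+v_i\frac{\phi(y_i|\theta)}{m_{i-1,b}(y_i|x)}\Big\},\qquad m_{i,b}(\cdot|x)=m_{f_i(\cdot|x)}.\tag{1}$$

Lin and Tokdar use $\gamma=2/3$.

Suppose that the covariates have law $q$ and that the true mixing density is $f(\theta|x)$. Define

$$\bar\beta(x)=\int k_b(x,x')\,q(dx'),\qquad \bar f(\theta|x)=\frac1{\bar\beta(x)}\int k_b(x,x')f(\theta|x')\,q(dx').\tag{2}$$

For fixed $b$, Lemma 3 shows that $m_{n,b}(\cdot|x)$ converges to the mixture of $\bar f(\cdot|x)$. For example, take a Gaussian kernel, $x$ uniform on $[0,1]$, and $f(\cdot|x)=(1-x)g_0+xg_1$, where $g_0\ne g_1$ are bounded above and below. Then $\bar f(\cdot|x)\ne f(\cdot|x)$ for every $x\ne1/2$. Theorem 1 of Lin and Tokdar (2026a) therefore cannot hold with $b$ fixed, and consistency has to come from the choice of $b$.

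## 3. Methodology

The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $n\ge2$, $x_i\sim q$ and conditional density $m(y|x)$. Their law may change with $n$. Throughout we assume that $x\in[0,1]^p$ and that, for a constant $A$,

$$\operatorname{Var}\big(x^{(j)}\mid x^{(1)},\dots,x^{(j-1)}\big)\ge 2/A\quad\text{a.s. for every }j.\tag{D}$$

The PRMLx and the true likelihood are

$$L_n(b)=\prod_{i=1}^n m_{i-1,b}(y_i|x_i),\qquad L_n^*=\prod_{i=1}^n m(y_i|x_i).$$

We measure loss at a new covariate value:

$$\mathcal K_i(b)=\int \mathrm{KL}\{m(\cdot|x),m_{i,b}(\cdot|x)\}\,q(dx),\qquad R_n(b)=\frac1n\sum_{i=0}^{n-1}\mathcal K_i(b).$$

Let $H_n(b)$ be defined like $R_n(b)$, with the squared Hellinger distance $1-\int\sqrt{m\,m_{i,b}}\,d\nu$ in place of KL. By convexity, $R_n$ and $H_n$ also bound the losses of the averaged estimate $n^{-1}\sum_{i<n}m_{i,b}$.

We maximize over the box $[0,e^n]^p$, or over a grid $G_\delta^p$ inside it. Here $1/\delta\in\{1,\dots,n\}$, and $G_\delta$ consists of the multiples of $\delta$ in $[0,1]$ and the powers of $1+\delta$ in $[1,e^n]$. Thus $G_1=\{0,1,2,4,\dots\}$. Neither search limits the number of nonzero bandwidths.

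Constants $C,c>0$ may change from line to line. They may depend on the kernel, $f_0$, $\gamma$, $A$ and the parameters $\eta,d,\alpha$ below, but never on $n$ or $p$.

## 4. Scope of the PRMLx: A Comparison with Cross-validation

The kernel conditional density estimate with coordinatewise bandwidths is

$$\hat m(y|x)=\frac{\sum_l k_b(x,x_l)\,N(y;y_l,\tau^2)}{\sum_l k_b(x,x_l)}.$$

Likelihood cross-validation (Holmes et al., 2007) maximizes $\mathrm{CV}(b,\tau)=n^{-1}\sum_i\log\hat m_{-i}(y_i|x_i)$, where $\hat m_{-i}$ omits observation $i$.

**Proposition 1.** *Let $(x,y)$ be uniform on $[0,1]^{p+1}$. There are $C,c>0$ such that, if $p\ge Cn^2\log n$, the following holds with probability tending to one. Every $(b,\tau)\in[0,e^n]^p\times(0,\infty)$ whose score is within $1$ of the supremum of $\mathrm{CV}$ gives $\|\hat m(\cdot|x)-m(\cdot|x)\|_1\ge c$ for all $x$.*

Now give such an estimator an initial guess. Split $[0,1]$ into $M$ equal bins, let $\phi(\cdot|\theta)$ be uniform on bin $\theta$, and take $f_0$ uniform and $\gamma=1$. Then (1) becomes

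$$m_{i,b}(y|x)=\frac{1+M\sum_{l\le i}k_b(x,x_l)\,1\{y_l\text{ is in the bin of }y\}}{1+\sum_{l\le i}k_b(x,x_l)}.\tag{3}$$

**Proposition 2.** *Assume (D), $y\in[0,1]$ and $m\ge1/A$. Suppose that for some set $\mathcal S$ of $d\ge1$ coordinates and some $\alpha\in(0,1]$,*
$$|m(y|x)-m(y'|x')|\le A\big(|y-y'|+\|x^{\mathcal S}-x'^{\mathcal S}\|\big)^\alpha .$$
*If $(\hat b,\hat M)$ maximizes the PRMLx of (3) over $[0,e^n]^p\times\{1,\dots,n\}$, then*
$$\mathbb E\,H_n(\hat b,\hat M)\le C(\log n)^2\,n^{-2\alpha/(2\alpha+d+1)}+C\log n\sqrt{\log(np)/n}.$$

If $\log p\le n^{(d+1-2\alpha)/(d+1+2\alpha)}\log n$, the first term dominates. Up to its logarithmic factor, it is the usual minimax rate for a known set $\mathcal S$ (see Shen and Ghosal, 2016). No penalty, sparsity prior or sample splitting is used. The proof relies on the closed form (3), which is not available for overlapping kernels.

## 5. Consistency Results

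For general mixtures we use the following assumptions.

1. The exponent satisfies $1/2<\gamma<1$.
2. $\Theta$ is a compact interval, and $\phi(y|\cdot)$ is positive and continuously differentiable. There is $\Lambda(y)\ge1$ with $\int\Lambda^tm_0\,d\nu<\infty$ for all $t$, such that
$$\phi(y|\theta)+|\partial_\theta\phi(y|\theta)|\le\Lambda(y)\phi(y|\theta')\quad\text{for all }\theta,\theta'.$$
3. $m(\cdot|x)=m_{f(\cdot|x)}$, where $\mathrm{KL}\{f(\cdot|x),f_0\}\le A$ for all $x$.
4. There is $a\in(0,1]$ such that, for every $t<\infty$ and all $g\in L^1(\mu)$,
$$\|m_g/m_0\|_{L^t(m_0)}\le C_t\,\|m_g\|_1^{a}\,\|g\|_1^{1-a}.$$

The Gaussian location kernel satisfies Assumptions 2 and 4 for any $\mu$, including the spike-and-slab measure used in multiple testing. Given Assumption 2, Assumption 4 also holds if $\mu$ has finite support, or if the kernel is bounded below and uniformly Lipschitz on a bounded response interval (Supplement F).

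We begin with the hidden constraint. Put
$$|b|_\wedge=\sum_j\min(b_j,1),\qquad B=\lceil 9A\log n\rceil .$$
Call observation $i$ *active* for $b$ if $k_b(x_i,x_l)\ge n^{-3}$ for some $l<i$. Let $N_{\rm act}$ be the largest number of active observations over all $b$ with $|b|_\wedge\ge B$.

**Lemma 1.** *Under (D), $\mathbb P(N_{\rm act}\ge2k)\le p^Bn^{-k}$ for every integer $k\ge1$.*

Outside the set $\{|b|_\wedge<B\}$, PRx therefore predicts essentially with $m_0$ at all but $O(\log 2p)$ observations. The main result covers the whole box.

**Theorem 1.** *Assume (D) and Assumptions 1–4, and let $\eta\in(0,1/2)$. There are $C,c>0$ such that, if $\log p\le n^{1/2-\eta}$, then with probability at least $1-C/n$ every $b\in[0,e^n]^p$ satisfies*
$$\Big|\frac1n\log\frac{L_n^*}{L_n(b)}-R_n(b)\Big|\le Cn^{-c}\qquad\text{and}\qquad \mathcal K_n(b)\le C\{R_n(b)+n^{-1}\}^{c}.$$
*In particular, a maximizer $\hat b$ of the PRMLx has $R_n(\hat b)\le\min_bR_n(b)+2Cn^{-c}$.*

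No sparsity is assumed. Because the bound is uniform, it also applies to whichever local maximizer a numerical routine returns.

The proof rounds $b$ to a sparse grid point, which perturbs the weights slightly. The perturbation depends on all the data, so we treat it as adversarial. Call $D=(\beta_l,y_l)_{l\le n}$, with $\beta_l\in[0,1]$, a *record*. Let $m_D$ be the mixture that (1) produces from it.

**Theorem 2 (Stability).** *Under Assumptions 1, 2 and 4, let the pairs in $D$ be i.i.d. with $\bar\beta=\mathbb E\beta_1>0$. Suppose that $\mathbb E\,\beta_1g(y_1)=\bar\beta\int g\,m_{\bar f}\,d\nu$ for all bounded $g$, where $\mathrm{KL}(\bar f,f_0)\le A$. Put $s=1+n\bar\beta$ and*
$$\operatorname{dist}(D,D')=\sum_{l=1}^n\frac{\Delta_l}{\sqrt s+(n-l)\bar\beta},\qquad \Delta_l=\int\Lambda^2\,d\big|\beta_l\delta_{y_l}-\beta'_l\delta_{y'_l}\big| .$$
*Let $\operatorname{osc}_r(D,y)$ be the supremum of $|m_{D'}(y)-m_{D''}(y)|$ over all records $D',D''$ within distance $r$ of $D$. Then for all $r>0$,*
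$$\mathbb E\int \operatorname{osc}_r(D,y)\,\nu(dy)\le Cr^{c},$$
*where $C$ and $c$ depend neither on $n$ nor on the law of the record.*

When $s$ is large, every nearby record leads close to $m_{\bar f}$. When $s$ is moderate, Gronwall's inequality gives a Lipschitz constant that is exponential in $s^{1-\gamma}$, which is too large. We reduce it to a polynomial by representing the tangent vector through a function of $y$. In that coordinate the mean dynamics nearly contract, much as gradient descent does on a convex function (compare Hardt et al., 2016).

On a grid, stability is not needed and much less has to be assumed.

**Theorem 3.** *Assume (D) and $\gamma\in(0,1]$. Let $\{\phi_\sigma:\sigma\in\Sigma\}$ be finitely many positive kernels on an arbitrary $\Theta$, with $\phi_\sigma(y|\theta)\le\Lambda(y)\phi_\sigma(y|\theta')$ and $\mathbb E\Lambda(y_1)\le A$. The model may be misspecified. If $(\hat b,\hat\sigma)$ maximizes the PRMLx over $G_\delta^p\times\Sigma$, then*
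$$\mathbb E\,H_n(\hat b,\hat\sigma)\le\frac12\min_{G_\delta^p\times\Sigma}\mathbb E\,R_n(b,\sigma)+\frac{C\log n\log(np)}{n\delta}+\frac{\log|\Sigma|}n .$$

Write $W_1$ for the Wasserstein distance.

**Corollary 1.** *Assume (D) and Assumptions 1–3. Suppose that $W_1\{f(\cdot|x),f(\cdot|x')\}\le A\|x^{\mathcal S}-x'^{\mathcal S}\|^\alpha$ for a set $\mathcal S$ of $d$ coordinates and some $\alpha\in(0,1]$.*

*(a) Let Assumption 4 hold, let $\log p\le n^{1/2-\eta}$, and let $\hat b$ maximize the PRMLx over $[0,e^n]^p$. Then $\mathbb P\{\mathcal K_n(\hat b)\le n^{-c}\}\to1$. If mixing distributions on $\Theta$ are identifiable, the fitted mixing density also satisfies $\int W_1\{f_n(\cdot|x),f(\cdot|x)\}\,q(dx)\to0$ in probability.*

*(b) If $\hat b$ maximizes the PRMLx over $G_1^p$, then for every $p$,*
$$\mathbb E\,H_n(\hat b)\le Cn^{-\rho}+\frac{C\log n\log(np)}n,\qquad \rho=\frac{2\alpha(1-\gamma)}{2\alpha+d(1-\gamma)} .$$

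## 6. Discussion

The initial guess enters predictive recursion as the base measure of a Dirichlet process, and its influence is usually expected to fade. After localization it has a second role: it limits the complexity of the bandwidth search.

Several questions remain. The exponent $c$ in Theorem 1 is small and we have not optimized it. We do not claim that $\rho$ is optimal. On the grid $G_1^p$, consistency holds for $\log p=o(n/\log n)$, and we do not know whether the restriction $\log p\le n^{1/2-\eta}$ is needed on the full box. Theorem 1 keeps the kernel and $f_0$ fixed. Finally, our results concern estimation. They do not show that irrelevant bandwidths vanish, or that a global maximizer can be found quickly.

## Supplement: Proofs

Integrals over $y$ are with respect to $\nu$. We take the response space to be Polish and the kernel Borel, so that the suprema below are universally measurable.

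### A. The bandwidths

**Proof of Lemma 1.** For $u\in[0,1]$ we have $e^{-u}\le1-u/2$. Integrating out the coordinates in reverse order and using (D) gives
$$\int k_b(x,x')\,q(dx)\le e^{-|b|_\wedge/A}\quad\text{for all }x'.\tag{4}$$

Let $|b|_\wedge\ge B$. Choose $b^-\le b$ in $[0,1]^p$ with coordinate sum $B$. It is a convex combination of indicators of $B$-element sets, say $b^-=\mathbb E\,1_J$. If $k_b(x_i,x_l)\ge n^{-3}$, Markov's inequality applied to the exponent gives $k_{1_J}(x_i,x_l)\ge n^{-6}$ with probability at least $1/2$. So for some $J$, at least half of the active observations have a predecessor with $k_{1_J}\ge n^{-6}$.

For fixed $J$, (4) shows that observation $i$ has such a predecessor with probability at most $n\cdot n^6\cdot n^{-9}=n^{-2}$, given the past. The probability that $k$ observations do is at most $n^{-k}$. There are at most $p^B$ sets $J$. ∎

It follows that $N_{\rm act}\le C\log(2p)$ with probability at least $1-1/n$, and that $\mathbb EN_{\rm act}^2\le C\log^2(2p)$. We will often use
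$$\|f_l-f_{l-1}\|_1\le2v_l,\qquad |\log(m_f/m_g)|\le\min\{\log\Lambda,\ \Lambda\|f-g\|_1\}.\tag{5}$$
For $|b|_\wedge\ge B$, (4) and (5) give
$$\Big|\log\frac{L_n(b)}{\prod_i m_0(y_i)}\Big|\le N_{\rm act}\max_i\log\Lambda(y_i)+\frac2{n^2}\sum_i\Lambda(y_i),\qquad \int\|f_i(\cdot|x)-f_0\|_1\,q(dx)\le\frac2{n^{8}}.\tag{6}$$

For the remaining bandwidths we use the net $\mathcal N_\delta=\{b\in G_\delta^p:|b|_\wedge\le2B\}$. Its points have at most $2B/\delta$ nonzero coordinates, and $|G_\delta|\le Cn^2$. Hence
$$\log|\mathcal N_\delta|\le C\delta^{-1}\log n\log(np).\tag{7}$$

Given $b$ with $|b|_\wedge<B$, round its coordinates above $1$ down to the grid, and call the result $b^\circ$. Considering separately the cases $k_{b^\circ}\ge n^{-3}$ and $k_{b^\circ}<n^{-3}$ gives
$$0\le k_{b^\circ}-k_b\le3\delta(\log n)\,k_{b^\circ}+n^{-3}.\tag{8}$$
Next round the other coordinates to adjacent grid points, independently and without bias, and call the result $\tilde b$. Then $\sum_j\operatorname{Var}\tilde b_j\le\delta B$. This is a form of Maurey's sampling argument (Pisier, 1981).

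**Lemma 2.** *Let $n$ be large, $\sqrt\delta\log n$ small, and $|b|_\wedge<B$. For any sample there is $\tilde b\in\mathcal N_\delta$ such that*
$$|k_b(x,x_l)-k_{\tilde b}(x,x_l)|\le C\sqrt\delta(\log n)\,k_{\tilde b}(x,x_l)+n^{-3}\quad\text{for all }l\le n.\tag{9}$$
*This holds at every sample point $x$, and at all $x$ outside a set of $q$-measure at most $1/n$.*

*Proof.* For fixed $u\in[0,1]^p$, Bernstein's inequality gives $|\langle\tilde b-b^\circ,u\rangle|\le C\sqrt\delta\log n$, except with probability $n^{-4}$. Apply this to $u=(1,\dots,1)$, and to the squared coordinate differences of each pair $(x,x_l)$. Use a union bound for the sample points, and the theorems of Fubini and Markov for $x\sim q$. Together with (8), all the requirements hold with positive probability. ∎

### B. Proof of Theorem 2

Write $\bar m=m_{\bar f}$, $\mathcal L(f)=\mathrm{KL}(\bar m,m_f)$ and $\chi(f)^2=\int(\bar m-m_f)^2/m_f$. The ratio of any two mixtures is at most $\Lambda$, so the moments of $\Lambda$ are bounded uniformly over mixtures. The Cauchy–Schwarz inequality gives
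$$\mathcal L\le\chi^2\le\int\Lambda|\bar m-m_f|\le C\mathcal L^{1/2}\le C.$$
Let $\mathsf H$ be the Sobolev space $H^1(\Theta)$, so that $\|\cdot\|_\infty\le C\|\cdot\|_{\mathsf H}$.

Put $h_l=(1+S_l)^{-\gamma}$, $m_l=m_{f_l}$, $\chi_l=\chi(f_l)$ and $\lambda_l=\phi(y_l|\cdot)/m_{l-1}(y_l)$. Then $f_l=f_{l-1}\{1+v_l(\lambda_l-1)\}$ and $v_l\le2^{-\gamma}<1$. Expanding the logarithm shows that, for any record and any density $g$ with $\mathrm{KL}(g,f_0)<\infty$,
$$\mathrm{KL}(g,f_l)-\mathrm{KL}(g,f_{l-1})\le\min\Big[Cv_l,\ -v_l\Big\{\frac{m_g(y_l)}{m_{l-1}(y_l)}-1\Big\}+Cv_l^2\Lambda(y_l)^2\Big].\tag{10}$$
This is the basic inequality of Tokdar et al. (2009), used pathwise as in Orseau et al. (2017).

For the i.i.d. record, let $\mathbb E_l$ condition on the first $l-1$ pairs, and put $w_l=\bar\beta h_{l-1}$. Since $0\le h_{l-1}-h_l\le h_{l-1}^2$, any real or $\mathsf H$-valued $g$ satisfies
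$$\mathbb E_l\,v_lg(y_l)=w_l\int g\,\bar m+O\Big(w_lh_{l-1}\int\|g\|\bar m\Big),\qquad \mathbb E_l\,v_l^2\|g(y_l)\|\le w_lh_{l-1}\int\|g\|\bar m.\tag{11}$$
In particular $K_l=\mathrm{KL}(\bar f,f_l)$ satisfies
$$\mathbb E_lK_l\le K_{l-1}-w_l\chi_{l-1}^2+Cw_lh_{l-1}.\tag{12}$$
Primes denote quantities computed from a perturbed record $D'$.

#### B.1. Large local samples

**Lemma 3.** *Under the conditions of Theorem 2, without Assumption 4, and for $r\ge0$,*
$$\mathbb E\sup\{\mathcal L(f_n'):\operatorname{dist}(D,D')\le r\}\le C(r+1/s)^c.$$

*Proof.* We may assume that $r+1/s$ is small. Put $c_0=\min(1/4,\gamma-1/2)$ and $\xi=(r+1/s)^{c_0/4}$. Counting backward from $n$, form blocks $I_1,\dots,I_J$ of length $k=\lceil\sqrt s/\bar\beta\rceil$, where $J=\lfloor(1-\xi)n/k\rfloor$. Each block has expected mass $M=k\bar\beta\in[\sqrt s,2\sqrt s]$. With $\Delta^j=\sum_{l\in I_j}\Delta_l$, the bound on the distance gives
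$$\sum_j\frac{\Delta^j}{jM}\le2r,\qquad |S_l'-S_l|\le2sr .$$

By Chebyshev's inequality, $S_{n-Jk}\in[\xi s/2,2\xi s]$ and $S_n\le2s$, except with probability $C/(\xi s)$. Work on this event. Throughout the blocks, $h'_l$ lies between $h_-=(4s)^{-\gamma}$ and $h_+=(\xi s/4)^{-\gamma}$. Let $g_j$ and $h^j$ be the values of $f'$ and $h'$ just before block $j$. The first bound in (10) gives $\mathrm{KL}(\bar f,g_J)\le C(\xi s)^{1-\gamma}$.

From the unperturbed record define
$$W_j=\sum_{I_j}\beta_l\Lambda(y_l)^2,\qquad Z_j=\sup_f\Big|\sum_{I_j}\beta_l\log\frac{\bar m}{m_f}(y_l)-M\mathcal L(f)\Big|.$$
Then $\mathbb EW_j^2\le CM^2$. The logarithm is $\Lambda$-Lipschitz on $[1/\Lambda,\Lambda]$. Symmetrization with random signs $\epsilon_l$ and the contraction principle therefore give
$$\mathbb EZ_j\le4\,\mathbb E\Big\|\sum_{I_j}\epsilon_l\beta_l\Lambda(y_l)\Big\{\frac{\phi(y_l|\cdot)}{\bar m(y_l)}-1\Big\}\Big\|_\infty\le C\sqrt M,$$
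where the last step takes second moments in $\mathsf H$.

Apply (10) to $D'$ and use $u-1\ge\log u$. Within block $j$, replace $h_l'$ by $h^j$ and $f'_{l-1}$ by $g_j$. Both $1-h_l'/h^j$ and $\|f'_{l-1}-g_j\|_1/2$ are at most $\min(1,h_+W_j')$, and $W_j'\le W_j+\Delta^j$. By (5), the replacement error and the quadratic terms of (10) together contribute at most
$$Ch_+W_j'\min(1,h_+W_j')\le Ch_+(h_+W_j^2+\Delta^j).$$
Moreover,
$$\sum_{I_j}\beta_l'\log\frac{m_g}{m_{g_j}}(y_l')\ge M\{\mathcal L(g_j)-\mathcal L(g)\}-2Z_j-\Delta^j .$$
Set $\Xi_j=(Z_j+\Delta^j+h_+W_j^2)/M$. Summing over the last $i$ blocks gives, for every $g$,
$$\sum_{j\le i}h^j\{\mathcal L(g_j)-\mathcal L(g)\}\le\frac{\mathrm{KL}(g,g_i)}M+Ch_+\sum_{j\le i}\Xi_j.\tag{13}$$

We pass to the last iterate by the suffix-averaging device of Shamir and Zhang (2013). Let $\bar{\mathcal L}_i$ be the $h^j$-weighted mean of $\mathcal L(g_1),\dots,\mathcal L(g_i)$. Taking $g=g_i$ in (13) gives, for $i\ge2$,
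$$\bar{\mathcal L}_{i-1}-\bar{\mathcal L}_i=\frac{h^i\{\bar{\mathcal L}_i-\mathcal L(g_i)\}}{\sum_{j<i}h^j}\le\frac{C}{\xi^2i^2}\sum_{j\le i}\Xi_j .$$
Taking $g=\bar f$ and $i=J$ bounds $\bar{\mathcal L}_J$, since $MJh_-\ge cs^{1-\gamma}$. Adding these bounds yields
$$\mathcal L(g_1)\le C\xi^{1-\gamma}+C\xi^{-2}\sum_j\Xi_j/j.$$
Finally, $\mathcal L(f_n')\le\mathcal L(g_1)+Ch_+(W_1+2Mr)$ by (5). The expected supremum is thus at most
$$C\{\xi^{1-\gamma}+\xi^{-2}r+\xi^{-3}s^{-c_0}\log s+(\xi s)^{-1}\},$$
which has the required form. ∎

#### B.2. The unperturbed path

Extend the record to an infinite i.i.d. sequence. For a large number $N$, put
$$t_l=l\bar\beta,\qquad l_0=\lceil8\log N/\bar\beta\rceil,\qquad t_*=(\log N)^{1/(1-\gamma)}.$$

**Lemma 4.** *There are $\kappa\in(0,1/2)$ and $C_1$ such that, with probability at least $1-C/N$, every $l\ge l_0$ satisfies:*

*(i) $t_l/2\le S_l\le2t_l$;*

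*(ii) $\sum_{k=l_0}^lw_{k+1}\chi_k^2\le C_1\sqrt{\log N}$;*

*(iii) $\chi_l\le t_l^{-2\kappa}$ if $t_l\ge t_*$.*

*Proof.* We use the maximal inequality for nonnegative supermartingales three times.

For (i), apply it to $\exp(0.63t_l-S_l)$ and $\exp(S_l-1.72t_l)$. From now on, stop all processes when (i) first fails.

For (ii), the increment of $K_l$ is at most $Cv_l$, and its absolute value is at most $Cv_l\Lambda(y_l)$. Let $\vartheta=\sqrt{\log N}$, so that $\vartheta h_{l-1}\le1$ for $l>l_0$. By (11) and (12),
$$\mathbb E_l\,e^{\vartheta(K_l-K_{l-1})}\le\exp(-\vartheta w_l\chi_{l-1}^2+C\vartheta^2w_lh_{l-1}).$$
Also $\sum_{l>l_0}w_lh_{l-1}\le C$, $K_l\ge0$ and $K_{l_0}\le C(\log N)^{1-\gamma}\le C\vartheta$. This gives (ii), except with probability $1/N$.

For (iii), we sharpen the near-monotonicity of $\mathcal L$ used by Martin and Tokdar (2009). Let $g(\theta)=\int\phi(y|\theta)\bar m/m_{l-1}$. This function is bounded by $C$ and has mean $1$ under $f_{l-1}$. Let $V$ be its variance under $f_{l-1}$. Expanding the logarithm gives
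$$\mathcal L(f_l)-\mathcal L(f_{l-1})\le-v_lX(y_l)+Cv_l^2,\qquad X(y_l)=\int g(\lambda_l-1)f_{l-1}\,d\mu .$$
Here $|X|\le\min(C,\Lambda\sqrt V)$ and $\int X\bar m=V$. If $\vartheta h_{l-1}$ is below a small constant, the negative drift absorbs the variance. Then (11) gives
$$\mathbb E_l\,e^{\vartheta\{\mathcal L(f_l)-\mathcal L(f_{l-1})\}}\le\exp(C\vartheta w_lh_{l-1}).\tag{14}$$

Fix $t=2^jt_*$ with $j\ge0$. Under (i), the weights $w_{l+1}$ with $t_l\in[t/2,t]$ sum to at least $ct^{1-\gamma}$. Under (ii), some such $l$ therefore has $\mathcal L(f_l)\le Ct^{-(1-\gamma)/2}$. Apply (14) from the first such time, with $\vartheta=ct^\gamma$. Except with probability $\exp(-t^{1-\gamma})$, the value of $\mathcal L$ never rises afterward by more than $Ct^{1-2\gamma}$.

These probabilities sum over $j$ to at most $C/N$. Since $\chi\le C\mathcal L^{1/4}$, (iii) follows for small $\kappa$ and large $N$. ∎

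#### B.3. A polynomial Lipschitz constant

**Lemma 5.** *There is $C_2$ such that, if $N\ge s$ is large, the following holds with probability at least $1-C/N$. Every $D'$ with $\operatorname{dist}(D,D')\le N^{-C_2}$ satisfies*
$$\|\log(f_n'/f_n)\|_\infty\le N^{C_2}\operatorname{dist}(D,D').$$

*Proof.* Let $\tau$ be the first $l\ge l_0$ at which one of (i)–(iii) fails.

*Step 1: the tangent recursion.* The function $U_l=\log(f_l/f_0)$ satisfies $U_l=\Phi_l(U_{l-1})$, where
$$\Phi_l(U)=U+\log\{1-v_l+v_l\phi(y_l|\cdot)/m_f(y_l)\}$$
and $f$ is the probability density proportional to $e^Uf_0$. The derivative of $\Phi_l$ at $U_{l-1}$ is
$$J_lu=u-a_l\,e_u(y_l),\qquad a_l=\frac{v_l\lambda_l}{1-v_l+v_l\lambda_l},\qquad e_u(y)=\frac{\operatorname{Cov}_{f_{l-1}}\{u,\phi(y|\cdot)\}}{m_{l-1}(y)} .$$
We have $|e_u|\le2\|u\|_\infty$. Assumption 2 gives $\|a_l\|_{\mathsf H}\le Cv_l\Lambda(y_l)$ and $\|a_l-v_l\lambda_l\|_{\mathsf H}\le Cv_l^2\Lambda(y_l)^3$.

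Let $u_k\in\mathsf H$ depend on the first $k$ pairs, and put $u_l=J_lu_{l-1}$ for $l>k$. We claim that
$$\mathbb E_{k+1}\big[1\{i\le\tau\}\|u_i\|_\infty\big]\le N^C\|u_k\|_{\mathsf H},\qquad k\le i\le n.\tag{15}$$
While $t_{l-1}<t_*$, use the crude bound $\mathbb E_l\|u_l\|_{\mathsf H}\le(1+Cw_l)\|u_{l-1}\|_{\mathsf H}$. Up to $\tau$, these $w_l$ sum to at most $C\log N$, so this phase costs a factor $N^C$. It remains to prove (15) when $t_k\ge t_*$.

*Step 2: a Lyapunov function.* For a function $z$ of $y$, put
$$|z|^2=\int z^2\bar m,\qquad Tz(\theta)=\int z(y)\phi(y|\theta).$$
Then $\|Tz\|_\infty\le C|z|$.

Consider a step $l\le\tau$. Drop the index from $w_l$ and from all quantities at time $l-1$. Write $e=e_u$ and $\varsigma^2=\operatorname{Var}_fu$, so that $|e(y)|\le\Lambda(y)\varsigma$. Starting from $z_k=0$, define
$$z_l=z-w\,e\,\bar m/m,\qquad \varrho_l=u_l-Tz_l .$$
Thus $z$ collects the drift of $u$, and $\varrho$ collects the rest. We estimate three quantities.

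First, by (11), the increment of $\varrho$ has conditional mean $O(wh\varsigma)$ and second moment $O(wh\varsigma^2)$ in $\mathsf H$. Hence
$$\mathbb E_l\|\varrho_l\|_{\mathsf H}^2\le\|\varrho\|_{\mathsf H}^2+Cwh\big(\varsigma\|\varrho\|_{\mathsf H}+\varsigma^2\big).\tag{16}$$

Second, we have the identity
$$\int z\,e\,m=\operatorname{Cov}_f(u,Tz)=\varsigma^2-\operatorname{Cov}_f(u,\varrho).$$
With $\psi=\bar m/m-m/\bar m$, it gives
$$|z_l|^2\le|z|^2+w\big(-2\varsigma^2+C\varsigma\|\varrho\|_{\mathsf H}+2|z|\,|e\psi|+Ch\varsigma^2\big).\tag{17}$$
To bound $|e\psi|$, let $\pi=(\bar m-m)^2/(m\bar m)$. Then $\int\pi\bar m=\chi^2$ and $\psi^2\le4\Lambda^2\pi^{1-\kappa a}$. Also $e=m_g/m$ for $g=f\tilde u$, where $\tilde u=u-\int uf\,d\mu$. Here $\|g\|_1\le\varsigma$ and $\|m_g\|_1\le C|e|$. Hölder's inequality and Assumption 4 now give
$$|e\psi|\le C\chi^{1-\kappa a}|e|^a\varsigma^{1-a}\le C\chi^{1-\kappa a}\,t^{-\kappa a/2}\big(\varsigma^2+t^\kappa|e|^2\big)^{1/2}.\tag{18}$$

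Third, since $a_lf_l=v_l\lambda_lf$,
$$\varsigma_l^2\le\int\{\tilde u-a_le(y_l)\}^2f_l\,d\mu\le\varsigma^2+v_l\int\tilde u^2(\lambda_l-1)f\,d\mu-2v_le(y_l)^2+Cv_l^2\Lambda(y_l)^3\varsigma^2.$$
Because $\|T(\bar m/m-1)\|_\infty\le C\chi$, (11) yields
$$\mathbb E_l\,\varsigma_l^2\le\varsigma^2+w\{-2|e|^2+C(\chi+h)\varsigma^2\}.\tag{19}$$

Now define
$$\mathcal V_l=|z_l|^2+t_l^{1/2}\|\varrho_l\|_{\mathsf H}^2+t_l^\kappa\varsigma_l^2 .$$
By (i) and (iii), $t^{1/2}h$ and $t^\kappa\chi$ are as small as we wish when $N$ is large. Add (17), $t^{1/2}$ times (16), and $t^\kappa$ times (19). The coefficient of $w$ is at most
$$-\varsigma^2-2t^\kappa|e|^2+C\|\varrho\|_{\mathsf H}^2+2|z|\,|e\psi|\ \le\ C\|\varrho\|_{\mathsf H}^2+C|z|^2\chi^{2(1-\kappa a)}t^{-\kappa a},$$
where we used (18). Young's inequality bounds $\chi^{2(1-\kappa a)}t^{-\kappa a}$ by $\chi^2+1/t$. Therefore
$$\mathbb E_l\mathcal V_l\le(t_l/t_{l-1})^{1/2}\big\{1+Cw_l\big(\chi_{l-1}^2+t_{l-1}^{-1/2}\big)\big\}\mathcal V_{l-1}.$$
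By (i) and (ii), the product of these factors up to $\min(n,\tau)$ is at most $N^C$. Since $\|u_l\|_\infty^2\le C\mathcal V_l$ and $\mathcal V_k\le CN\|u_k\|^2_{\mathsf H}$, this proves (15).

*Step 3: all tangent vectors at once.* Put $u^{l}_i=J_i\cdots J_{l+1}a_l$. Telescoping gives
$$J_i\cdots J_{k+1}=I+\sum_{l=k+1}^iJ_i\cdots J_{l+1}(J_l-I).$$
Let $\Gamma$ be the largest operator norm of $J_i\cdots J_{k+1}$ in the supremum norm, over $k\le i\le n$. Then
$$\Gamma\le1+2\sum_{l\le n}\max_{i\ge l}\|u_i^l\|_\infty\le1+2\sum_{l\le n}\Big(\|a_l\|_\infty+2\sum_{l<i\le n}\|a_i\|_\infty\|u^l_{i-1}\|_\infty\Big).$$
We have $\mathbb E_i\|a_i\|_{\mathsf H}\le C\bar\beta$, so (15) gives $\mathbb E[1\{\tau=\infty\}\Gamma]\le s^2N^C$. By Lemma 4 and Markov's inequality, with probability at least $1-C/N$,
$$\Gamma\le N^C,\qquad \sum_{l\le n}\beta_l\Lambda(y_l)\le N^2 .$$

*Step 4: finite perturbations.* The first two derivatives of $\log m_f(y)$ with respect to $U$ are a difference of means and a difference of covariances. So the second derivative of $\Phi_l$ has norm at most $Cv_l\Lambda(y_l)$ everywhere. Also $|v_l-v_l'|\le|\beta_l-\beta_l'|+\beta_l|S_l-S_l'|$, which gives
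$$\sup_U\|\Phi_l'(U)-\Phi_l(U)\|_\infty\le C\Delta_l+C\beta_l\Lambda(y_l)\sum_k\Delta_k .$$
Here $\Phi_l'$ is the map built from $D'$, and $\sum_k\Delta_k\le2s\operatorname{dist}(D,D')$.

Let $E_i=\max_{l\le i}\|U_l'-U_l\|_\infty$. Propagating these two errors with the products of the $J_l$ gives
$$E_i\le N^{C}\{\operatorname{dist}(D,D')+E_{i-1}^2\}.$$
If $\operatorname{dist}(D,D')\le N^{-2C}/4$, induction gives $E_n\le2N^C\operatorname{dist}(D,D')$. ∎

#### B.4. Completion of the proof

Every mixture is at most $\Lambda m_0$, so $\int\operatorname{osc}_r\le C$ and we may take $r$ small. Put $N=r^{-1/(2C_2)}$. If $s\le N$, Lemma 5 bounds the expectation by $C\sqrt r+C/N$.

If $s>N$, the result follows from Lemma 3, Jensen's inequality and the bound
$$\int\sup\{|m_f(y)-\bar m(y)|:\mathcal L(f)\le u\}\le Cu^{1/4}.$$
To prove this bound, move both mixing distributions to $k$ equally spaced points of $\Theta$. This changes $m_f-\bar m$ by at most $C\Lambda m_0/k$. The new function lies in a fixed space of dimension at most $k$, and its norm in $L^2\{\nu/(\Lambda m_0)\}$ is at most $C(\sqrt u+1/k)$. Expand it in an orthonormal basis of that space and apply the Cauchy–Schwarz inequality. The integral is then at most $C\sqrt k(\sqrt u+1/k)$. Take $k=\lceil u^{-1/2}\rceil$. ∎

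### C. Proof of Theorem 1

Take $n$ large, and let $c_1\le1$ be the exponent in Theorem 2. Set
$$r=n^{-\eta/40},\qquad \delta=1/\lceil r^{-7}\rceil,\qquad \Lambda_n=r^{-c_1/4}.$$
The event $\mathcal E=\{\max_l\Lambda(y_l)\le\Lambda_n\}$ has probability at least $1-1/n$. Conditionally on $\mathcal E$, the observations are still independent. By (7),
$$\log|\mathcal N_\delta|\le Cr^{-7}n^{1/2-\eta}\log n.\tag{20}$$

For fixed $b$ and $x$, consider the record $D_x=(k_b(x,x_l),y_l)_l$. By (2) and convexity of KL, it satisfies the conditions of Theorem 2 at every horizon $i\le n$.

*Step 1: one observation influences few targets.* Fix $b\in\mathcal N_\delta$ and $i\in[n^{1-\eta},n]$. Let $\operatorname{dist}_x=\sum_l\omega_l(x)\Delta_l$ be either the distance for horizon $i$, or the sum of the distances for horizons $i$ and $n$. With $\psi(x)=\{1+i\bar\beta(x)\}^{-1/2}$, we have
$$\omega_l\le2\psi,\qquad \bar\beta\sum_l\omega_l\le C\log n.$$
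The kernel $k_b$ is positive semidefinite with unit diagonal. Therefore, for any $x'$,
$$\Big\{\int k_b(x,x')\psi(x)\,q(dx)\Big\}^2\le\iint k_b(x,\tilde x)\psi(x)\psi(\tilde x)\,q(dx)\,q(d\tilde x)\le\int\psi^2\bar\beta\,dq\le\frac1i .$$
So the functions $\iota_l(x')=\int k_b(x,x')\omega_l(x)\,q(dx)$ satisfy
$$0\le\iota_l\le2i^{-1/2},\qquad \sum_l\mathbb E\,\iota_l(x_l)\le C\log n.\tag{21}$$
By Chernoff's bound, $\sum_l\iota_l(x_l)\le C\log n$ except with probability $e^{-\sqrt i}$.

*Step 2: concentration over targets.* Let $G_u(x,D)\in[0,C]$ be nondecreasing in $u$, and suppose that $G_u(x,D)\le G_{u+\operatorname{dist}_x(D,D')}(x,D')$. Define
$$\Psi=\frac1r\int_r^{2r}\!\!\int G_u(x,D_x)\,q(dx)\,du .$$
On $\mathcal E$, replacing observation $l$ changes $\Psi$ by at most $Cr^{-1}\Lambda_n^2\{\iota_l(x_l)+\iota_l(x_l')\}$. Consider the Doob martingale of $\Psi$ given $\mathcal E$. By (21), its increments and its total conditional variance are both at most $\upsilon=Cr^{-3}i^{-1/2}\log n$.

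Freedman's (1975) inequality bounds the probability of an upward deviation $r$ by $\exp\{-r^2/(2\upsilon+2\upsilon r)\}$. Since $\mathbb P(\mathcal E)\ge1/2$, it follows that
$$\int G_r(x,D_x)\,q(dx)\le2\int\mathbb E\,G_{2r}(x,D_x)\,q(dx)+r,\tag{22}$$
except with conditional probability $\exp(-cr^5n^{1/2-\eta/2}/\log n)$. As $r^{12}=n^{-0.3\eta}$, (20) allows a union bound over all $b\in\mathcal N_\delta$ and all $i$.

*Step 3: from the net to the continuum.* Use the distance for horizon $i$. For a net point, define
$$O_i(x,y)=\begin{cases}\operatorname{osc}_r(D_x,y),&\text{if }\sum_l\omega_l(x)\beta_l\le1/r,\\ \Lambda(y)m_0(y),&\text{otherwise.}\end{cases}$$
This depends only on the first $i$ observations. Apply (22) to $G_u=\int\operatorname{osc}_u$. Theorem 2, Step 1 and Markov's inequality give
$$\iint O_i\,d\nu\,dq\le Cr^{c_1}+Cr\log n.$$
Put $Q_i(x,y)=\min\{\log\Lambda(y),\ \Lambda(y)O_i(x,y)/m(y|x)\}$. Splitting the integral at $\Lambda=\Lambda_n$ gives
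$$\iint Q_i\,m\,d\nu\,dq\le Cn^{-c}.\tag{23}$$

Now let $|b|_\wedge<B$, and take $\tilde b$ from Lemma 2. Suppose that (9) holds at $x$ and that the first case in the definition of $O_i$ applies to $\tilde b$. On $\mathcal E$, the records of $b$ and $\tilde b$ are then within distance
$$\Lambda_n^2\big(Cr^{-1}\sqrt\delta\log n+n^{-2}\big)\le r.$$
In either case, (9) therefore implies
$$|\log m_{i,b}(y|x)-\log m_{i,\tilde b}(y|x)|\le Q_i(x,y),\tag{24}$$
where $Q_i$ belongs to $\tilde b$. Hence $|\mathcal K_i(b)-\mathcal K_i(\tilde b)|\le Cn^{-c}$ for all $i\ge n^{1-\eta}$.

For each net point, consider the two sequences $Q_i(x_{i+1},y_{i+1})$ and $\log(m/m_{i,\tilde b})(y_{i+1}|x_{i+1})$. Multiply each term by $1\{\Lambda(y_{i+1})\le\Lambda_n\}$. The terms are then bounded by $\log n$ and are unchanged on $\mathcal E$. Their conditional means move by at most $C/\Lambda_n$.

By Azuma's inequality, each sum is within $n^{7/8}$ of the sum of its conditional means, except with probability $2\exp(-cn^{3/4}/\log^2n)$. By (20), this holds for the whole net at once. The second sequence gives the first assertion of the theorem on the net. The first sequence, with (23) and (24), extends it to all $b$ with $|b|_\wedge<B$. The indices $i<n^{1-\eta}$ contribute only $O(n^{-\eta}\log n)$.

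If $|b|_\wedge\ge B$, then (6) and Lemma 1 show that $n^{-1}\log L_n(b)$ and every $\mathcal K_i(b)$ are within $Cn^{-c}$ of their values for the constant rule $m_0$. Azuma's inequality applies to that rule too. Both assertions follow for these $b$.

*Step 4: the final iterate.* Fix a net point and $i=(1-\xi)n\ge n/2$. At any target, $\mathbb E\|m_n-m_i\|_1$ is at most $2\xi s$ by (5), and at most $Cs^{-c}$ by Lemma 3. It is therefore at most $C\xi^c$.

Apply (22) with the summed distance, taking $G_u$ to be the supremum of $\|m_n'-m_i'\|_1$ over the ball of radius $u$. Together with Theorem 2, this gives
$$\int\|m_n-m_i\|_1\,dq\le C\xi^c+Cr^{c_1}.$$
For any mixtures $m,m',m''$,
$$|\mathrm{KL}(m,m')-\mathrm{KL}(m,m'')|\le\int\Lambda|m'-m''|\le C\|m'-m''\|_1^{1/2}.$$
Averaging over the last $\xi n$ indices gives $\mathcal K_n\le C(R_n/\xi+\xi^c+n^{-c})$ for all $\xi\in[n^{-1/2},1/2]$. Choose $\xi=\min\{1/2,(R_n+1/n)^{1/2}\}$. Step 3 transfers the resulting bound from $\tilde b$ to $b$. ∎

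### D. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Define
$$F(b,\sigma)=nH_n(b,\sigma)+\tfrac12\log\{L_n(b,\sigma)/L_n^*\}.$$
Given the past, the mean of $\sqrt{m_{i-1,b}/m}\,(y_i|x_i)$ is one minus the integrated squared Hellinger distance. Hence $\mathbb Ee^F\le1$, as in the resolvability argument of Barron and Cover (1991). The expected maximum of $F$ over any finite family of rules is therefore at most the logarithm of its size.

Apply this to $\mathcal N_\delta\times\Sigma$ together with the $|\Sigma|$ constant rules $m_0$. Every other grid point has $|b|_\wedge\ge B$. By (6), its value of $F$ exceeds that of the corresponding constant rule by at most
$$C+N_{\rm act}\max_i\log\Lambda(y_i)+n^{-2}\sum_i\Lambda(y_i).$$
By the Cauchy–Schwarz inequality, this has mean at most $C\log n\log(2p)$. With (7), we obtain
$$\mathbb E\max F\le C\delta^{-1}\log n\log(np)+\log|\Sigma|.$$
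For any fixed $(b,\sigma)$,
$$nH_n(\hat b,\hat\sigma)\le\max F+\tfrac12\log\{L_n^*/L_n(b,\sigma)\},\tag{25}$$
and the last logarithm has mean $n\,\mathbb ER_n(b,\sigma)$. ∎

**Proof of Corollary 1.** For $\ell\in(0,1]$, let $b^*_j=\ell^{-2}$ on $\mathcal S$ and $b_j^*=0$ elsewhere. Cover the coordinates in $\mathcal S$ by $O(\ell^{-d})$ lattice cubes of side $\ell$. On a cube $Q$ we have $\bar\beta\ge e^{-d}q(Q)$. Summing over cubes, with $x'$ held fixed in the second integral, gives
$$\int\frac{dq}{\bar\beta}\le C\ell^{-d},\qquad \iint\|x^{\mathcal S}-x'^{\mathcal S}\|^{2\alpha}\,\frac{k_{b^*}(x,x')}{\bar\beta(x)}\,q(dx)\,q(dx')\le C\ell^{2\alpha}.\tag{26}$$

Fix a target $x$. By (12),
$$\mathbb E\sum_l w_l\chi_{l-1}^2\le A+C\,\mathbb E\sum_l\beta_lh_{l-1}^2\le C.$$
Except with probability $1/s$, we have $S_n\le2s$, and then $w_l\ge\bar\beta(3s)^{-\gamma}$ for all $l$. Thus $n^{-1}\sum_{i<n}\mathbb E\chi_i^2\le Cs^{\gamma-1}$. Bounding KL by the chi-squared divergence and using Assumption 2,
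$$\mathrm{KL}\{m(\cdot|x),m_{i,b^*}(\cdot|x)\}\le2\chi_i^2+C\,W_1\{f(\cdot|x),\bar f(\cdot|x)\}^2 .$$
Jensen's inequality and (26) give
$$\mathbb ER_n(b^*)\le C\{\ell^{2\alpha}+(n\ell^d)^{\gamma-1}\}.$$
This is at most $Cn^{-\rho}$ for a suitable $\ell$ with $\ell^{-2}\in G_1$.

Part (b) now follows from Theorem 3. The first claim of (a) follows from Theorem 1 and Markov's inequality. For the second, the map from mixing distributions under $W_1$ to mixtures in $L^1$ is continuous and injective on a compact set. Its inverse is therefore uniformly continuous. ∎

### E. Proofs of the propositions

**Proof of Proposition 1.** Relabel the observations so that $y_1<\dots<y_n$. The covariates remain i.i.d. Put
$$\zeta_{ij}=x_i^{(j)}-\tfrac12,\qquad u_j=\frac n4+\sum_{k<n}\zeta_{kj}\zeta_{k+1,j}\in[0,n/2].$$
For $i\ne l$,
$$\mathbb E\,u_j(\zeta_{ij}-\zeta_{lj})^2=\frac n{24}-\frac1{72}\,1\{|i-l|=1\}.$$
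If $p\ge Cn^2\log n$, Hoeffding's inequality puts all the averages over $j$ within $1/300$ of these means, with probability tending to one.

Take $b_j=150\,u_j\log n/p$. At $x_i$, each nonadjacent observation then has at most $1/n$ times the weight of an adjacent one. The adjacent observations thus carry at least half of the leave-one-out weight. The sum of the squared spacings of the $y_i$, multiplied by $n$, converges in probability to $2$. Hence $\mathrm{CV}(b,1/n)\ge\log n-C$ with probability tending to one.

Since $\mathrm{CV}(b,\tau)\le-\log\tau$ always, every near-maximizer has $\tau\le C/n$. Consider the points of $[0,1]$ farther than $t/n$ from every $y_i$. Their Lebesgue measure converges in probability to $e^{-2t}$. For every $x$, the estimate gives them mass at most $e^{-t^2/(2C^2)}$. Fix $t$ large. ∎

**Proof of Proposition 2.** We may assume that the claimed bound is small, since $H_n\le1$. Take $\delta\asymp\sqrt{\log(np)/n}$, and define $F(b,M)$ as in Supplement D.

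The logarithm of (3) is a difference of two functions of the form $\log\{1+\sum_lc_lk_b(x,x_l)\}$, with $0\le c_l\le n$. The first and second derivatives of each in $b_j$ are bounded by $1$. Hence $|\partial^2F/\partial b_j^2|\le Cn$. Also $1/(n+1)\le m_{i,b}\le n$, so $F$ varies by at most $Cn\log n$ over $b$.

Let $|b|_\wedge<B$. By (8), $|F(b)-F(b^\circ)|\le Cn\delta\log n$. Rounding one coordinate at a time gives $|\mathbb EF(\tilde b)-F(b^\circ)|\le Cn\delta B$, where the mean is over the rounding. By Chebyshev's inequality, $\tilde b\notin\mathcal N_\delta$ with probability at most $\delta/B$. Thus
$$F(b)\le\max_{\mathcal N_\delta}F+Cn\delta\log n.$$

Let $|b|_\wedge\ge B$. Then $\log L_n(b)\le N_{\rm act}\log n+1$, the second bound in (6) still holds, and $m_0=1$. Arguing as for Theorem 3,
$$\mathbb E\sup_{b,M}F\le Cn\delta\log n+C\delta^{-1}\log n\log(np)\le C\log n\sqrt{n\log(np)} .$$

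By (25), it remains to bound $\mathbb ER_n(b^*,M)$, with $b^*$ as in (26). Let $\tilde m(\cdot|x)$ be the $k_{b^*}$-weighted local mean of $m$, averaged within bins. By (26), its integrated squared bias is at most $C(M^{-2\alpha}+\ell^{2\alpha})$.

Put $s=1+i\bar\beta(x)$. The variable $(1+S_i)(m_{i,b^*}-\tilde m)$ is $1-\tilde m$ plus a sum of independent centered terms, so its second moment is at most $CMs$. Also $\mathbb P(1+S_i<s/2)\le4/s$. Since $m\ge1/A$, the expected squared Hellinger loss at time $i\ge1$ is at most
$$C\{M^{-2\alpha}+\ell^{2\alpha}+M/(i\ell^d)\}.$$
Because $m/m_{i,b^*}\le Cn$, the KL loss is at most $C\log n$ times as large. Average over $i$ and take $\ell=1/M\asymp n^{-1/(2\alpha+d+1)}$. ∎

### F. Verification of the kernel assumptions

For the Gaussian kernel, rescale to unit variance and let $\Theta\subset[-R,R]$. Assumption 2 holds with $\Lambda(y)=Ce^{C|y|}$.

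Let $\|g\|_1=1$, and let $\varphi$ be the standard normal density. Expand $m_g/\varphi=\sum_kc_k\mathrm h_k$ in orthonormal Hermite polynomials. Then $c_k=\int\theta^kg\,d\mu/\sqrt{k!}$, so $|c_k|\le R^k/\sqrt{k!}$. Interpolating $L^2(\varphi)$ between $L^1(\varphi)$ and $L^4(\varphi)$ also gives $|c_k|\le C\|m_g\|_1^{1/3}$.

Gaussian hypercontractivity states that $\|\mathrm h_k\|_{L^t(\varphi)}\le(t-1)^{k/2}$ for $t\ge2$. Taking the geometric mean of the two bounds on $c_k$ and summing gives $\|m_g/\varphi\|_{L^t(\varphi)}\le C_t\|m_g\|_1^{1/6}$. Both $m_0/\varphi$ and its reciprocal are at most $Ce^{R|y|}$. The Cauchy–Schwarz inequality then gives Assumption 4 with $a=1/6$.

If $\mu$ has finite support, equivalence of norms in finite dimensions gives $a=1$. For a kernel that is bounded below and uniformly Lipschitz on a bounded response interval, $\|m_g\|_\infty^2\le C\|m_g\|_1\|g\|_1$, which gives $a=1/2$.
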